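# One Hidden Bit per Example: PAC Learning Smooth Networks with Bounded Gradients at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network is easy to learn if its teacher reveals every hidden value exactly. Recorded values, however, are rounded or noisy, and the existing guarantees for inexact traces can be exponential in depth. We show that neither precision nor completeness is needed.

Consider a known smooth architecture whose weights, hidden values, local derivatives and backpropagated gradients are polynomially bounded on the data. We learn it in polynomial time, at any depth and under any input distribution, from **one randomly rounded bit of one random unit per example**. This covers transformers with softmax attention, layer normalization and smooth feed-forward blocks. It also covers ReLU networks, up to the probability that some preactivation is within an inverse polynomial of zero. No product of layer norms enters the bounds.

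The learner is improper: at test time it solves least-squares problems over the whole hidden computation. We prove that, for general architectures, proper learning under the same hypotheses is NP-hard. Under cryptographic assumptions, neither the gradient bound nor the ReLU margin term can be removed.

## 1 Introduction

Feature distillation trains a student on a teacher's hidden representations (Romero et al., 2015). Anonymous (2027) study the computational value of such supervision in the PAC model. They show that exact hidden states make ReLU networks learnable in time polynomial in width and depth. Activation signs give time polynomial in $dn^L$, for input dimension $d$, width $n$ and depth $L$, and fully polynomial learning from signs is cryptographically hard.

Their efficient learner solves equations that a single rounding can make inconsistent. Their theorem for noisy gates pays both for a path representation and for a product of per-layer amplification factors. They leave rounded hidden states open, and ask under what conditions discrete traces permit efficient learning at every depth.

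The difficulty is compounding error. A layer fitted to inexact data agrees with the teacher only in directions that the data explore. The student's own errors can leave those directions, so the student can be unstable even when the teacher is stable. We therefore ask:

*If the teacher's gradients do not explode, how much of its computation must it reveal?*

For smooth, polynomially bounded networks, one bit per example is enough. Choose a unit at random, compare its value with a random threshold, and reveal the outcome. The learner then never sees the input and output of a hidden layer on the same example. It can still reconstruct every hidden value from the input alone.

**Our contributions.**

- **Learning from one probe.** For smooth or piecewise smooth networks, we give a learner that is polynomial in size, local norm bounds, a bound on the teacher's gradients, and the inverse margin at any nonsmooth units (Theorem 1). It accepts noise of bounded variance and inverse-polynomial bias.
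- **Standard architectures.** The theorem applies to transformers and ReLU networks that satisfy these bounds (Corollaries 1 and 2). The bounds hold with high probability for sufficiently wide random ReLU networks of depth up to their width (Corollary 3).
- **Rounded hidden states.** With bounded gradients and a soft margin, sign traces together with rounded or noisy activation values suffice at every depth (Theorem 2).
- **Computational limits.** The gradient and margin conditions cannot be dropped (Theorem 3). For general architectures the student must also be improper (Theorem 4).

The networks that Anonymous (2027) prove hard satisfy our hypotheses. On that family, comparing *every* unit with zero does not permit efficient learning, whereas comparing *one* unit with a random threshold does.

**Related work.** Learning deep compositions from exact Boolean intermediate labels goes back to Rivest & Sloan (1988). Recent results include Joshi et al. (2025) and Daniely (2026). In those settings a correctly predicted bit carries no numerical error into the next step. Interlayer Jacobians on the data are known to replace products of norms in *statistical* bounds (Arora et al., 2018; Nagarajan & Kolter, 2019; Wei & Ma, 2019). We know of no earlier polynomial-time learner from inexact hidden values under such hypotheses. Appendix A gives further comparisons and credits the techniques we use.

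## 2 Setup: Networks, Gradients and Probes

A *network* has $M$ real-valued units, computed in order:

$$z_j(x)=\big\langle w_j,\ \phi_j(x,z_{<j}(x))\big\rangle,\qquad f^\star(x)=z_M(x).\tag{1}$$

The weights $w_j\in\mathbb R^p$ are unknown. The feature maps $\phi_j$ are known and form the *architecture*. Thus a unit is any coordinate produced by a learned linear map.

Some units may be designated as *switches*. The map $\phi_j$ may depend arbitrarily on the bits $\mathbb 1[z_i>0]$ of earlier switches. Once $x$ and these bits are fixed, it must be a $C^2$ function of $z_{<j}\in\mathbb R^{j-1}$, which we call a *branch*. The *margin* of an input is

$$\mu(x)=\min_{i\text{ a switch}}|z_i(x)|.$$

A smooth network has no switches, and then $\mu=\infty$. In a ReLU network, the switches are the hidden preactivations.

**Gradients.** Freeze the branches used on $x$. Let $J(x)$ be the strictly lower triangular matrix with entries $J_{ji}=\langle w_j,\partial_i\phi_j\rangle$, evaluated at $z(x)$. The $(j,i)$ entry of $(I-J(x))^{-1}$ is the total derivative $\partial z_j/\partial z_i$ computed by backpropagation.

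**Definition 1 (Regular inputs).** Let $B,K\ge1$. An input $x$ is *$(B,K)$-regular* if:

1. Every $|z_j(x)|$ is at most $B$. On the unit ball around $z(x)$, each branch used on $x$ and its first two derivatives have norm at most $B$.
2. $\|(I-J(x))^{-1}\|_{\rm op}\le K$.

The first condition concerns one unit at a time. The second concerns only the teacher's actual computation on $x$. It implies no global Lipschitz bound.

**Supervision.** A *probe* is a triple $(x,i,Y)$. Here $x\sim\mathcal D$, the index $i$ is uniform in $[M]$ and independent of $x$, and $\mathbb E[Y^2\mid x,i]\le B^2$. Its *bias* at $x$ is

$$\max_i\big|\mathbb E[Y\mid x,i]-z_i(x)\big|.$$

Our main example is the *dithered bit* of range $B$. Draw $t$ uniformly from $[-B,B]$ and reveal $Y=B\operatorname{sign}(z_i(x)-t)$. This is unbiased whenever $|z_i(x)|\le B$. Additive noise and deterministic rounding give other examples. A complete noisy trace yields a probe by discarding all but one coordinate. Separate labels are unnecessary, since the output is a unit.

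**Conventions.** Examples are independent and all maps are measurable. Unmarked norms are Euclidean, including for derivative tensors. Branches and their Jacobians can be evaluated in polynomial time. Like Anonymous (2027), we count exact arithmetic operations, here including square roots.

## 3 What One Probe Reveals

### 3.1 The main theorem

Our predictors may abstain, which we write as $\bot$.

**Theorem 1 (Learning from one probe per example).** *Let $\varepsilon,\delta,\gamma\in(0,1]$ and $B,K\ge1$ be given, and set*

$$Q=\left\lceil\frac{10M(p+1)BK}{\varepsilon\gamma}\right\rceil,\qquad \eta=Q^{-16}.$$

*Consider a network of the form (1) with $\|w_j\|\le B$ for all $j$, and any distribution $\mathcal D$. Suppose there is a set $\mathcal R$ of $(B,K)$-regular inputs with $\mathcal D(\mathcal R)\ge1-\eta$, on which the probes have bias at most $\eta$.*

*Then a learner using $\operatorname{poly}(Q,\log(1/\delta))$ probes and time returns a polynomial-time predictor $\widehat z(x)\in\mathbb R^M\cup\{\bot\}$ that uses only $x$. With probability at least $1-\delta$:*

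1. *For every $x\in\mathcal R$, either $\widehat z(x)=\bot$ or $\|\widehat z(x)-z(x)\|\le\varepsilon$.*
2. $\Pr_x[x\notin\mathcal R\text{ or }\widehat z(x)=\bot]\le\varepsilon+\Pr_x[\mu(x)<\gamma]$.

*On the same event, each prefix $z_{\le m}$ has a predictor with both properties that evaluates only $\phi_1,\dots,\phi_m$ and their Jacobians.*

Let $\widehat f$ be the last coordinate of $\widehat z$, or zero on abstention. Then

$$\Pr_x\big[|\widehat f(x)-f^\star(x)|>\varepsilon\big]\le\varepsilon+\Pr_x[\mu(x)<\gamma].\tag{2}$$

The last term vanishes for smooth networks. The bias allowance covers deterministic rounding to $O(\log Q)$ bits. We have not optimized the polynomial, and its degree is large.

**Proof sketch.** Suppose the first $m-1$ units can be predicted to accuracy $r$. Linearize the features around that prediction. The teacher then satisfies $m$ affine equations, with unknown coefficients, up to error of order $r^2$.

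For each unit we learn an ellipsoid of feature–value pairs, all of which nearly satisfy the teacher's equation for that unit. At test time we search for values of *all $m$ units together* that put every pair in a bounded dilation of its ellipsoid. Any solution is a slightly perturbed run of the teacher. The teacher's gradient bound therefore places it within $\operatorname{poly}(Q)\,r^2\le r$ of the truth. We have added a unit without losing accuracy.

It remains to make the search succeed on most inputs. When it fails, the least-squares residual is a certificate of failure that can be computed from $x$. Correlating this certificate with the probes gives vectors that nearly satisfy the teacher's equations but that the current ellipsoids cover poorly. Adding them doubles a determinant, which can happen only polynomially often. The correlation is affine in the hidden values, so one probed coordinate per example suffices to estimate it. The full proof is in Appendix B.

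### 3.2 Transformers

Consider a pre-normalization transformer with multi-head softmax attention, GELU or SwiGLU feed-forward blocks, and a linear readout. Layer normalization divides by $\sqrt{\text{variance}+\nu}$, where $\nu\in(0,1]$. The units are the coordinates of the residual stream, queries, keys, values and feed-forward preactivations, at every token and layer, together with the output.

**Corollary 1 (Transformers).** *Suppose that all weights and, almost surely, all input coordinates, units and derivatives $\partial z_j/\partial z_i$ have absolute value at most a known $\Lambda\ge1$. From one dithered bit of range $\Lambda$ per example, a learner achieves $\Pr_x[|\widehat f-f^\star|>\varepsilon]\le\varepsilon$ with probability $1-\delta$. Its sample size and running time are polynomial in depth, width, input dimension, sequence length, $\Lambda$, $1/\nu$, $1/\varepsilon$ and $\log(1/\delta)$.*

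The proof is in Appendix C.1. For comparison, the attention learner of Anonymous (2027) uses exact attention rows, excludes layer normalization, and is polynomial in $2^L$. It needs no norm or gradient bounds.

### 3.3 ReLU networks

Consider a bias-free ReLU network with $L$ hidden layers of width at most $n$ and inputs in the unit ball of $\mathbb R^d$. Write

$$h^{(0)}=x,\qquad z^{(\ell)}=W_\ell h^{(\ell-1)},\qquad h^{(\ell)}=D_\ell z^{(\ell)},\qquad f^\star=z^{(L+1)},$$

where $D_\ell$ is the diagonal matrix of activation bits. Define

$$G_{\ell,k}(x)=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{k+1}W_{k+1},\qquad \Lambda(x)=\max_{0\le k<\ell\le L+1}\|G_{\ell,k}(x)\|_{\rm op}.$$

**Corollary 2 (ReLU networks).** *Suppose $\Lambda(x)\le\Lambda$ almost surely, for a known $\Lambda\ge1$. One dithered bit of range $\Lambda$ per example suffices to achieve (2) with probability $1-\delta$, in time $\operatorname{poly}(d,n,L,\Lambda,1/\gamma,1/\varepsilon,\log(1/\delta))$.*

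The norm of a product can be far smaller than the product of the norms. With the standard Gaussian initialization, each square layer has spectral norm about $2\sqrt2$, so the product of the norms is exponential in depth. Our hypotheses nevertheless hold with polynomial parameters.

**Corollary 3 (Random deep networks).** *Let the hidden layers have width $n\ge\max\{L,\,48\log(16L/(\varepsilon\delta))\}$, and draw all weights independently from $N(0,2/n)$. Let $\mathcal D$ be any distribution on the unit sphere, fixed independently of the weights. From one dithered bit of suitable polynomial range per example, a learner running in time $\operatorname{poly}(d,n,1/\varepsilon,1/\delta)$ achieves $\Pr_x[|\widehat f-f^\star|>\varepsilon]\le\varepsilon$, with probability $1-\delta$ over the weights and the sample.*

The proofs are in Appendices C.1 and C.2.

### 3.4 Rounded activation values

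The preceding corollaries probe preactivations. The complete traces of Anonymous (2027) record signs and *post-activation* values. These values can also be inexact, and all but one can be omitted.

**Theorem 2 (Signs and one inexact activation).** *Suppose $\Lambda(x)\le\Lambda$ almost surely. Each training example contains the exact activation signs and a probe of a uniformly random entry of $(h^{(1)},\dots,h^{(L)},f^\star)$, with conditional second moment at most $V^2$. The bounds $\Lambda,V\ge1$ are known, and $\gamma\in(0,1]$. There is a polynomial $P$ in $d,n,L,\Lambda,V,1/\gamma,1/\varepsilon$ such that, if the bias is at most $1/P$, a learner running in time $\operatorname{poly}(P,\log(1/\delta))$ achieves*

$$\Pr_x\big[|\widehat f(x)-f^\star(x)|>\varepsilon\big]\le\varepsilon+\sum_{\ell\le L}\sum_j\Pr_x\big[|z_j^{(\ell)}(x)|<\gamma\big]$$

*with probability $1-\delta$. The predictor uses only $x$ at test time.*

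The proof is in Appendix C.3.

## 4 Computational Limitations

Kearns & Valiant (1994) show, under cryptographic assumptions such as the hardness of inverting RSA, that polynomial-size acyclic deterministic finite automata on $\{0,1\}^T$ are not distribution-free learnable in polynomial time. This holds even for weak, improper learning.

**Theorem 3 (The hypotheses are needed).** *Under these assumptions, consider bias-free ReLU networks with polynomially bounded weights and preactivations in $[-2,2]$. In each setting below, no learner polynomial in network size achieves $\Pr_x[|\widehat f-f^\star|>1/8]\le1/8$ with probability $2/3$.*

1. *The learner sees labels and all signs. Both $\Lambda(x)$ and $1/\mu(x)$ are polynomially bounded.*
2. *The learner also sees an independent dithered bit, of any range at least $2$, for every unit. The quantity $1/\mu(x)$ is polynomially bounded, but $\Lambda(x)$ is unrestricted.*
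3. *The supervision is as in part 2. The quantity $\Lambda(x)$ is polynomially bounded, but the margin is unrestricted.*

Part 1 is the lower bound of Anonymous (2027), together with the observation that their networks satisfy our hypotheses. For parts 2 and 3, we run their construction at an exponentially small scale and then amplify its answer. The full proof is in Appendix D.1.

With exact traces, one can fit the weights unit by unit and run the resulting network. With noisy traces, finding good weights for the teacher's architecture can be intractable.

**Theorem 4 (Proper learning is NP-hard).** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can, for every architecture and teacher satisfying the hypotheses of Theorem 1, return weights $\widehat w$ for that architecture such that $\Pr_x[|f_{\widehat w}-f^\star|>1/10]\le1/10$ with probability $2/3$. This holds even with no switches, features affine in the earlier units, and $B,K$ polynomial in $M$. It also holds when each example contains the label and a dithered bit for every unit.*

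The hard architectures are specially constructed, and we make no such claim for fully connected ReLU networks. The proof is in Appendix D.2.

## 5 Conclusion and Future Work

For smooth, polynomially bounded networks, a polynomial bound on the teacher's gradients makes one noisy bit per example sufficient at every depth. The student inherits the teacher's stability by revising all of its hidden values jointly at test time.

The result assumes a known architecture and a realizable teacher, and the algorithm is not practical as analyzed. Two questions remain: how small the polynomial can be made, and whether gradient descent on a larger student can obtain the same guarantee.

# Appendix

## A Related Work

**Intermediate supervision.** Daniely (2026) learns arbitrarily deep hierarchies of polynomial threshold functions, even in unknown order, when every example carries all the exact Boolean labels. Boix-Adserà (2024) studies distillation when the teacher itself is given to the algorithm. Our teacher has real-valued states and is accessible only through passive, noisy probes.

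**Compounding error.** Training successive stages on the learner's own earlier predictions appears in Ross & Bagnell (2010). Simchowitz et al. (2025) prove exponential compounding for smooth deterministic imitators of stable experts in continuous control. Pfrommer et al. (2022) control compounding by matching the expert's derivatives. We observe no derivatives. Our predictor can revise earlier states, which a controller cannot do, so our result does not conflict with the control lower bounds.

**Techniques.** Several ingredients have antecedents:

- Fitting a whole trajectory by weighted residuals resembles weak-constraint data assimilation (Trémolet, 2006).
- Restricting trajectories to directions supported by data underlies data-enabled control (Coulson et al., 2019).
- Comparing approximate with exact trajectories is the subject of shadowing (Hammel et al., 1987).
- Linearizing so that earlier errors enter quadratically is familiar from Newton's method and debiased estimation (Chernozhukov et al., 2018).
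- We use the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011), single-coordinate estimates (Cesa-Bianchi et al., 2011), and abstention in hierarchical learning (Rivest & Sloan, 1988).

The new step is to learn the ellipsoids from certificates of the predictor's own failures. This lets the other ingredients work with one probe per example and without any coverage assumption on the hidden states.

## B Proof of Theorem 1

Put $r=Q^{-8}$, so that $\eta=r^2$. We use

$$Q\ge20MBK,\qquad M(p+1)\le Q/10,\qquad r\le\varepsilon,\qquad 2r<\gamma.$$

Call a predictor $\widehat z^{(m)}$ of $z_{\le m}$ *sound* if, on every $x\in\mathcal R$, it either abstains or is within distance $r$ of $z_{\le m}(x)$. We construct sound predictors in stages $m=1,\dots,M$, starting from the empty vector $\widehat z^{(0)}$. Within stage $m$, write $z=z_{\le m}(x)$ and let $j$ range over $[m]$.

### B.1 Linearization

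Let $y^0=\widehat z^{(m-1)}(x)$. Call $x$ *active* if it passes three tests:

- **(A1)** $y^0\ne\bot$.
- **(A2)** $|y_i^0|>r$ for every switch $i<m$.
- **(A3)** $\|y^0\|_\infty\le2B$, and each branch $\phi_j$ selected by the signs of $y^0$ has value and Jacobian of norm at most $B$ at $y^0$.

For active $x$, use these branches to define affine maps $v_j^x:\mathbb R^m\to\mathbb R^{p+1}$ by

$$v_j^x(y)=\Big(\phi_j(x,y^0_{<j})+\nabla\phi_j(x,y^0_{<j})\,(y_{<j}-y^0_{<j}),\ \ y_j\Big).$$

The learner can compute these maps. By (A3),

$$\|v_j^x(0)\|\le3B^2\sqrt M,\qquad \|v_j^x(y)-v_j^x(y')\|\le2B\|y-y'\|.\tag{3}$$

For the analysis only, put $a_j=(-w_j,1)$, so that $\|a_j\|\le2B$. Define the residuals $F_j^x(y)=\langle a_j,v_j^x(y)\rangle$, and let $F^x=(F_1^x,\dots,F_m^x)$.

**Lemma 1 (Small residuals imply accuracy).** *Suppose $\widehat z^{(m-1)}$ is sound and $x\in\mathcal R$ passes (A1) and (A2). Then $x$ is active and $|F_j^x(z)|\le B^2\eta/2$ for every $j$. Moreover, every $y\in\mathbb R^m$ satisfies*

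$$\|y-z\|\le2K\|F^x(y)\|+KB^2\sqrt M\,\eta.$$

*Proof.* Soundness and (A2) imply that $y^0$ selects the true branches. Regularity then gives (A3). By (1), $F_j^x(z)$ is the inner product of $w_j$ with a first-order Taylor remainder of $\phi_j$. That remainder has norm at most $Br^2/2$, which proves the bound on $F_j^x(z)$.

Let $J_m$ be the leading $m\times m$ block of $J(x)$. By triangularity, $(I-J_m)^{-1}$ is the leading block of $(I-J(x))^{-1}$. Hence the least singular value of $I-J_m$ is at least $1/K$.

The linear part of $F^x$ is $I-\widehat J$, where each row of $\widehat J-J_m$ has norm at most $B^2r$. Therefore

$$\|\widehat J-J_m\|_{\rm op}\le\sqrt M B^2r\le\frac1{2K},$$

and the least singular value of $I-\widehat J$ is at least $1/(2K)$. It follows that $\|y-z\|\le2K\|F^x(y)-F^x(z)\|$. The triangle inequality finishes the proof. ∎

### B.2 The algorithm for one stage

The learner maintains positive definite matrices $\Sigma_j=C_jC_j^\top$ of size $p+1$, where $C_j$ is a Cholesky factor. For active $x$, consider the least-squares problem

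$$E(x)=\min_{y\in\mathbb R^m}\sum_j\big\|C_j^{-1}v_j^x(y)\big\|^2.\tag{4}$$

Its minimizer $\widehat y(x)$ is unique, because $y_j$ is a coordinate of $v_j^x(y)$.

Call $x$ *rejected* if it is active and $E(x)>Q^4$. For rejected $x$, define the certificate

$$\lambda_j(x)=\frac{C_j^{-1}v_j^x(\widehat y(x))}{\sqrt{E(x)}},\qquad\text{so that}\qquad\sum_j\|\lambda_j(x)\|^2=1.$$

The normal equations of (4) give

$$\sum_j\big\langle\lambda_j(x),\,C_j^{-1}v_j^x(y)\big\rangle=\sqrt{E(x)}\qquad\text{for every }y\in\mathbb R^m.\tag{5}$$

Given a probe $(x,i,Y)$, let $\overline Y$ be $Y$ clipped to $[-B^2/\eta,B^2/\eta]$. Set $\widetilde z=M\overline Y e_i\in\mathbb R^m$ if $i\le m$, and $\widetilde z=0$ otherwise.

Let $N=\lceil2Q^{74}\log(2Q^5/\delta)\rceil$. At the start of the stage, set every $\Sigma_j=\eta^2I$. Then repeat the following round.

1. Draw $N$ fresh probes, with inputs $x_t$ and vectors $\widetilde z_t$.
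2. If fewer than $N/Q$ of the inputs are rejected, stop.
3. Otherwise, compute
$$U_j=\frac1N\sum_{t:\,x_t\text{ rejected}}v_j^{x_t}(\widetilde z_t)\,\lambda_j(x_t)^\top$$
for every $j$, and then replace each $\Sigma_j$ by $\Sigma_j+U_jU_j^\top$.

With the final matrices, set $\widehat z^{(m)}(x)=\widehat y(x)$ if $x$ is active and not rejected. Otherwise set $\widehat z^{(m)}(x)=\bot$.

### B.3 Termination

**Lemma 2.** *On every sample, a stage makes fewer than $Q^3$ updates.*

*Proof.* Consider an update. Let $\Gamma$ be block diagonal with blocks $C_j^{-1}U_j$. Its size is $m(p+1)\le Q/10$. Applying (5) with $y=\widetilde z_t$ gives

$$\operatorname{tr}\Gamma=\frac1N\sum_{t:\,x_t\text{ rejected}}\sqrt{E(x_t)}\ge Q.$$

By Cauchy–Schwarz, $\|\Gamma\|_F^2\ge Q^2/(m(p+1))\ge1$. The update therefore multiplies $\prod_j\det\Sigma_j$ by

$$\det(I+\Gamma\Gamma^\top)\ge1+\|\Gamma\|_F^2\ge2.$$

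On the other hand, (3) and clipping give

$$\|v_j^x(\widetilde z)\|\le3B^2\sqrt M+2MB^3/\eta\le Q^3/\eta.\tag{6}$$

Thus $\|U_j\|_{\rm op}\le Q^3/\eta$, and after $k$ updates $\Sigma_j\preceq\eta^2(1+kQ^{70})I$. Comparing determinants yields

$$2^k\le(1+kQ^{70})^{Q/10}.$$

For $k=Q^3$, this would imply $Q^3\le7.4\,Q\log_2Q$, which is false for $Q\ge20$. ∎

### B.4 The ellipsoids respect the teacher's equations

Condition on everything before a round. Define $U_j$ by the formula in step 3, even if the round stops. Then $a_j^\top U_j$ is the average of $N$ independent copies of

$$\zeta_j=\mathbb 1[x\text{ rejected}]\,F_j^x(\widetilde z)\,\lambda_j(x)^\top.$$

By (6), $\|\zeta_j\|\le Q^4/\eta$. By Hoeffding's inequality, any given coordinate of this average is within $\eta/Q$ of its mean, except with probability

$$2\exp\big(-N/(2Q^{74})\big)\le\delta/Q^5.$$

With the same failure bound, the rejected fraction of the batch is within $1/Q$ of its mean.

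There are at most $MQ^3$ rounds, and at most $M(p+1)+1$ such estimates in each. So all the estimates are accurate with probability at least $1-\delta$. Assume this event from now on.

**Lemma 3.** *If $\widehat z^{(m-1)}$ is sound, then $a_j^\top\Sigma_ja_j\le Q^{10}\eta^2$ throughout stage $m$.*

*Proof.* Let $\overline z=\mathbb E[\widetilde z\mid x]$, so that $\overline z_i=\mathbb E[\overline Y\mid x,i]$. Since $F_j^x$ is affine,

$$\mathbb E\zeta_j=\mathbb E\big[\mathbb 1[x\text{ rejected}]\,F_j^x(\overline z)\,\lambda_j(x)^\top\big].$$

Clipping changes a conditional mean by at most $\mathbb E[Y^2\mid x,i]/(B^2/\eta)\le\eta$. Hence $\|\overline z-z\|\le2\eta\sqrt M$ on $\mathcal R$. For active $x\in\mathcal R$, Lemma 1 and (3) give

$$|F_j^x(\overline z)|\le B^2\eta/2+8B^2\sqrt M\,\eta\le9B^2\sqrt M\,\eta.$$

For any active $x$, the second-moment bound gives $\|\overline z\|\le B\sqrt M$, so (3) gives $|F_j^x(\overline z)|\le10B^3\sqrt M$. Inputs outside $\mathcal R$ have probability at most $\eta$. Thus

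$$\|\mathbb E\zeta_j\|\le19B^3\sqrt M\,\eta.$$

The sampling error has norm at most $\eta$, so $\|a_j^\top U_j\|\le Q^3\eta$. By Lemma 2,

$$a_j^\top\Sigma_ja_j\le4B^2\eta^2+Q^3\cdot Q^6\eta^2\le Q^{10}\eta^2.\qquad∎$$

### B.5 Completing the proof

**Accuracy.** Suppose $\widehat z^{(m-1)}$ is sound, $x\in\mathcal R$, and stage $m$ does not abstain on $x$. By Cauchy–Schwarz and Lemma 3,

$$\|F^x(\widehat y)\|^2\le\sum_j(a_j^\top\Sigma_ja_j)\,\|C_j^{-1}v_j^x(\widehat y)\|^2\le Q^{10}\eta^2E(x)\le Q^{14}\eta^2.$$

Lemma 1 now gives

$$\|\widehat y-z\|\le2KQ^7\eta+KB^2\sqrt M\,\eta\le Q^8\eta=r.$$

So $\widehat z^{(m)}$ is sound with the same radius $r$. Induction proves part 1 for every prefix.

**Abstention.** By the stopping rule, the final matrices of each stage reject a fresh input with probability at most $2/Q$. Suppose $x\in\mathcal R$ and $\mu(x)\ge\gamma$, and consider the first stage that abstains on $x$, if there is one. Test (A1) passes at that stage. Test (A2) passes by soundness and $\gamma>2r$. By Lemma 1, $x$ is active, so it must have been rejected. Hence, for every $m$,

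$$\Pr[x\notin\mathcal R\text{ or }\widehat z^{(m)}(x)=\bot]\le\eta+\frac{2M}{Q}+\Pr[\mu(x)<\gamma]\le\varepsilon+\Pr[\mu(x)<\gamma].$$

**Cost.** The learner uses at most $MQ^3N$ probes. Evaluating $\widehat z^{(m)}$ requires $m$ least-squares solves of polynomial size, and uses only $\phi_1,\dots,\phi_m$ and their Jacobians. Training and prediction therefore take polynomial time. ∎

## C Proofs for Specific Architectures

### C.1 Proofs of Corollaries 1 and 2

**Transformers.** Absorb the gain and offset of each normalization into the linear map that follows it. Each unit is then a linear combination of features of the following types:

- a constant, an input coordinate, or an earlier residual coordinate;
- a normalized residual coordinate;
- a coordinate of $\sum_i\operatorname{softmax}_i(\langle q,k_i\rangle/\sqrt{d_k})\,v_i$;
- $\operatorname{GELU}(u)$ or $\operatorname{SiLU}(u)\,u'$.

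Each is a known smooth function of the input and earlier units. When its arguments are bounded by $\Lambda+1$, its value and first two derivatives are polynomial in the dimensions, $\Lambda$ and $1/\nu$. Indeed, the first two partial derivatives of softmax, GELU and SiLU are bounded by constants, and the normalization denominator is at least $\sqrt\nu$.

Almost every input is therefore regular with polynomial $B$ and with $K=M\Lambda$. Apply Theorem 1 with no switches and $\gamma=1$. The learner ignores the sharing of weights between tokens. ∎

**ReLU networks.** Take the preactivations and the output as units, so that $M\le nL+1$ and $p=\max\{d,n\}$. Suppose $\Lambda(x)\le\Lambda$. Then $W_\ell=G_{\ell,\ell-1}$ has operator norm at most $\Lambda$, and $z^{(\ell)}=G_{\ell,0}x$ has norm at most $\Lambda$. Each branch is either the constant $x$ or a coordinate projection of the preceding layer. So the first regularity condition holds with $B=\Lambda+\sqrt n$.

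Below its identity diagonal, $(I-J)^{-1}$ has blocks $G_{\ell,k}D_k$. Summing over the $L$ block subdiagonals gives the second condition with $K=1+L\Lambda$. Apply Theorem 1 with $\mathcal R=\{x:\|x\|\le1,\ \Lambda(x)\le\Lambda\}$, on which the bits are unbiased. ∎

### C.2 Proof of Corollary 3

We use a standard symmetry of random ReLU layers; see Hanin & Nica (2020). Below, $C$ denotes absolute constants. Fix a unit input $x$. Let

$$X=\frac2n\sum_{i=1}^nb_ig_i^2,$$

where the $b_i$ are fair bits and the $g_i$ are standard Gaussians, all independent.

Let $W$ be a fresh hidden layer, fix $h\ne0$ and $v$, and put $D=\operatorname{diag}\mathbb 1[Wh>0]$. Negating a row of $W$ flips its activation bit and preserves its squared inner product with $v$. Hence $\|DWv\|^2$ has the law of $\|v\|^2X$. If $h=0$, then $DWv=0$.

**Gradients.** Expand $\mathbb EX^{17}$ as an average over tuples of indices. Tuples of distinct indices contribute $1$. The remaining tuples form an $O(1/n)$ fraction and contribute $O(1)$ each. So $\mathbb EX^{17}\le1+C/n$.

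The last, ungated factor of $G_{\ell,k}$ multiplies the 34th moment of a norm by at most a constant. Conditioning layer by layer and using $L\le n$ gives $\mathbb E\|G_{\ell,k}e_i\|^{34}\le C$. Bounding operator norms by Frobenius norms, we obtain

$$\mathbb E\,\Lambda(x)^{34}\le CL^2p^{17}.\tag{7}$$

**Margin.** The sequence $\|h^{(\ell)}\|^2$ has the law of the products $X_1\cdots X_\ell$ of independent copies of $X$. The variable $2b_ig_i^2$ has mean $1$ and second moment $6$. The lower-tail Chernoff bound for nonnegative variables gives $\Pr[X<1/2]\le e^{-n/48}$.

For $u\ge1/2$ we have $1/u\le1-(u-1)+2(u-1)^2$, and the right side is positive for all $u$. Since $\operatorname{Var}X=5/n$,

$$\mathbb E\big[X^{-1};\,X\ge1/2\big]\le1+10/n.$$

Let $A_\ell$ be the event that $X_1,\dots,X_\ell\ge1/2$. By Cauchy–Schwarz,

$$\mathbb E\big[\|h^{(\ell)}\|^{-1};\,A_\ell\big]\le(1+10/n)^{L/2}\le e^5.$$

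Given the earlier layers, $z_j^{(\ell)}$ is Gaussian with variance $2\|h^{(\ell-1)}\|^2/n$. It lies in $(-\gamma,\gamma)$ with probability at most $\gamma\sqrt n/\|h^{(\ell-1)}\|$. Consequently

$$\Pr[\mu(x)<\gamma]\le Le^{-n/48}+e^5n^{3/2}L\gamma\le\varepsilon\delta/8,\tag{8}$$

where we choose $\gamma=\varepsilon\delta/(16e^5n^{3/2}L)$.

**Choice of parameters.** Use Theorem 1 with accuracy $\varepsilon/2$, failure probability $\delta/2$, and the values of $B$, $K$ and $\mathcal R$ from Appendix C.1. Then $Q\le P\Lambda^2$ for some $P=\operatorname{poly}(d,n,1/\varepsilon,1/\delta)$ that does not depend on $\Lambda$. Thus $\eta\ge P^{-16}\Lambda^{-32}$.

Choose $\Lambda^2=4CL^2p^{17}P^{16}/\delta$, with $C\ge1$ as in (7). Markov's inequality gives $\Pr[\Lambda(x)>\Lambda]\le\delta\eta/4$.

Average this bound and (8) over $x\sim\mathcal D$, and apply Markov's inequality over the weights. With probability at least $1-\delta/2$, both $\mathcal D(\mathcal R)\ge1-\eta$ and $\Pr_x[\mu(x)<\gamma]\le\varepsilon/2$ hold. Since $\mathcal R$ is then nonempty, the weight bound also holds. Theorem 1 completes the proof. ∎

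### C.3 Proof of Theorem 2

Let $s$ denote the activation bits, and put $\varepsilon'=\varepsilon\gamma/(4nL\Lambda)$.

**States, given the signs.** Regard $(x,s)$ as the input of a network whose units are the activation values and the output. Unit $h_j^{(\ell)}$ has feature vector $s_j^{(\ell)}h^{(\ell-1)}$, and the output has feature vector $h^{(L)}$. This network has no switches. Its total derivatives are the blocks $D_\ell G_{\ell,k}$ and $G_{L+1,k}$. Hence $(x,s(x))$ is almost surely regular with $B=\Lambda+\sqrt n+V$ and $K=1+L\Lambda$.

Apply Theorem 1 with accuracy $\varepsilon'$, margin parameter $1$ and failure probability $\delta/2$. Its bias allowance determines $P$. The prefix predictors give estimates $\widehat h^{(\ell)}(x,s^{(\le\ell)})$ and an estimate of the output. On true signs, each is within $\varepsilon'$ of its target, except with probability $\varepsilon'$. Replace $\widehat h^{(\ell)}$ by zero when it abstains or has norm above $\Lambda+1$. Set $\widehat h^{(0)}=x$.

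**Signs, given the earlier signs.** For gate $(\ell,j)$, consider the hinge risk

$$\mathbb E\Big[\Big(1-(2s_j^{(\ell)}-1)\langle w,\widehat h^{(\ell-1)}\rangle/\gamma\Big)_+\Big],\qquad\|w\|\le\Lambda.$$

The teacher's weight vector has risk at most $\Pr[|z_j^{(\ell)}|<\gamma]+\Lambda\varepsilon'/\gamma+\varepsilon'$.

This is a bounded, Lipschitz, convex problem over linear predictors. On fresh examples it can be solved to excess risk $\varepsilon'$ in polynomial time, with failure probability $\delta/(2nL)$ (Shalev-Shwartz & Ben-David, 2014, Chapters 14 and 26). Hinge loss dominates classification error. So, on true earlier signs, the fitted gate errs with probability at most

$$\Pr[|z_j^{(\ell)}|<\gamma]+3\Lambda\varepsilon'/\gamma.$$

**Composition.** We use the first-mistake argument of Anonymous (2027). At test time, predict the signs layer by layer and then evaluate the output estimate. If no gate errs on its true prefix, induction shows that all predicted signs are correct. A union bound over the gates and the output proves the theorem, because $3nL\Lambda\varepsilon'/\gamma+\varepsilon'\le\varepsilon$. ∎

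## D Hardness Proofs

### D.1 Proof of Theorem 3

Let $A$ be an automaton on $\{0,1\}^T$ with $\kappa=\operatorname{poly}(T)$ states. Let $P_0,P_1$ be its transition matrices, each with a single one in every column. Let $q_t$ be its state after reading $t$ bits of $x$. Fix an integer $k\ge0$, put $\theta=2^{-k}$, and write $\sigma$ for ReLU.

**Simulation at scale $\theta$.** For $\theta=1$, this step is the construction of Anonymous (2027). The network input is $(1,x)/\sqrt{T+1}$. The first layer computes $c=1$ and $\bar x_t=c+x_t$, and every later hidden layer copies these values. The first layer also computes $u_0=c(\mathbf 1+\theta e_{q_0})\in\mathbb R^\kappa$.

Define the linear forms $m_t^0=\bar x_t-c$ and $m_t^1=2c-\bar x_t$, so that $m_t^b=\mathbb 1[x_t\ne b]$. Step $t$ uses two layers:

$$a_t^b=\sigma\big(P_b(u_{t-1}-c\mathbf 1)+(c-3m_t^b)\mathbf 1\big)\quad(b=0,1),\qquad u_t=\sigma(a_t^0+a_t^1).$$

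By induction, $u_t=\mathbf 1+\theta e_{q_t}$. Every preactivation so far has absolute value in $[1,2]$. Its sign can be computed from $x$ without knowing $A$, and so can its value to within $\theta$. The linear form

$$o=\sum_{q\text{ accepting}}\big((u_T)_q-c\big)$$

equals $\theta A(x)$.

Now freeze the gates and perturb the activations of one layer by a vector of $\ell_1$ norm one. The copied coordinates do not grow. The matrices $P_b$ do not increase the $\ell_1$ norm, and only one block $a_t^b$ is active. So the state perturbation grows by an additive $O(\kappa)$ per step. The first layer has polynomial norm. Hence all interlayer Jacobians so far are polynomial in $T$.

**Two amplifiers.** The *linear* amplifier computes $g_0=\sigma(c+o)$ and $g_i=\sigma(2g_{i-1}-c)$ for $i\le k$. Then $g_i=1+2^i\theta A(x)$, and the output is $g_k-c=A(x)$. The resulting network has $\mu\ge1$ and $\Lambda(x)\le2^k\operatorname{poly}(T)$.

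The *saturating* amplifier sets $\theta_i=2^i\theta$ and $o_0=o$. For $i<k$ it computes

$$o_{i+1}=\sigma(4o_i-\theta_ic)-\sigma(4o_i-3\theta_ic),$$

where the subtraction is absorbed into the next linear map. Then $o_i=\theta_iA(x)$, and the output is $o_k=A(x)$. The two units of a pair are both active or both inactive. A perturbation of $o_i$ therefore cancels in $o_{i+1}$, while a perturbation of $c$ enters with coefficient at most $2\theta_i\le1$. So $\Lambda(x)\le\operatorname{poly}(T)$ for every $k$.

In both amplifiers, all new preactivations lie in $[-2,2]$ and are determined by the label.

**Reduction.** For part 1, take $k=0$ and the linear amplifier. The signs can be produced exactly from $(x,A(x))$.

For parts 2 and 3, take $k=T$ and use the linear and saturating amplifiers, respectively. Produce the signs exactly, and draw the dithered bits from the known approximations to the preactivations. This changes the law of an example by at most $\operatorname{poly}(T)\,2^{-T}$ in total variation.

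A polynomial-time learner would therefore succeed on the simulated examples with probability $2/3-o(1)$. Thresholding its output at $1/2$ learns $A$ with error $1/8$, and repetition with validation raises the confidence. This contradicts Kearns & Valiant (1994). ∎

### D.2 Proof of Theorem 4

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Given a family $\mathcal C$ of triples in $[n]$, this problem asks for $\alpha\in\{0,1\}^n$ with $\sum_{i\in C}\alpha_i=1$ for every $C\in\mathcal C$. Put

$$T=n+|\mathcal C|,\qquad H=1600T,\qquad \theta=2^{-T}.$$

**Architecture.** There are $T$ blocks. Block $t$ has units $a_{t,i}$, $b_{t,i}$ and $u_t$, with scalar weights $\alpha_{t,i}$, $\beta_{t,i}$ and $\omega_t$. The output is $u_T$.

An input contains a fair flag, *copy* or *test*. It also contains independent uniform integers $\xi_{t,i},\xi'_{t,i},\xi''_{t,C}\in[H]$.

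On a copy input, $u_0=1$, the features of $a_{t,i}$ and $b_{t,i}$ are zero, and $u_t=\omega_tu_{t-1}$. On a test input, $u_0=\theta$ and

$$a_{t,i}=\alpha_{t,i}u_{t-1},\qquad b_{t,i}=\beta_{t,i}\big(\xi_{t,i}a_{t,i}+\xi'_{t,i}u_{t-1}\big),$$

$$u_t=\omega_t\Big(\sum_i\big[b_{t,i}+\xi'_{t,i}(a_{t,i}-u_{t-1})\big]+\sum_{C}\xi''_{t,C}\Big[\sum_{i\in C}a_{t,i}-u_{t-1}\Big]\Big).$$

Let $\boldsymbol\xi_t$ list the random integers of block $t$. Let $\rho_t$ list, in the corresponding order, the numbers

$$\alpha_{t,i}\beta_{t,i},\qquad \alpha_{t,i}+\beta_{t,i}-1,\qquad \sum_{i\in C}\alpha_{t,i}-1.$$

On test inputs, substitution gives

$$u_t=\omega_t\langle\boldsymbol\xi_t,\rho_t\rangle\,u_{t-1}.\tag{9}$$

**A regular teacher.** Suppose $\alpha^\star$ is a solution. Set $\alpha_t=\alpha^\star$, $\beta_t=\mathbf 1-\alpha^\star$ and $\omega_t=1$. Then every $\rho_t$ is zero. The label is $1$ on copy inputs and $0$ on test inputs.

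The features are affine with polynomially bounded coefficients. On copy inputs, every total derivative is $0$ or $1$. On test inputs, (9) gives $\partial u_t/\partial u_{t-1}=0$. A perturbation in block $t$ therefore has no effect on $u_{t+1}$ or any later unit. It reaches the units before $u_{t+1}$ along paths of length at most four. So all inputs are regular with $B,K=\operatorname{poly}(T)$.

The teacher's units are known on copy inputs, and have absolute value at most $2H\theta$ on test inputs. Replacing the latter values by zero, we can simulate labels and dithered bits without knowing $\alpha^\star$. The total variation error is $\operatorname{poly}(T)\,2^{-T}$ per example. A polynomial-time proper learner thus returns accurate weights with probability $2/3-o(1)$.

**Extracting a solution.** Consider such weights. Accuracy on copy inputs forces $\prod_t\omega_t\ge9/10$.

Suppose $\|\rho_t\|_\infty>1/100$ for every $t$. Fix all entries of $\boldsymbol\xi_t$ except the one that multiplies a largest entry of $\rho_t$ in absolute value. At most $800$ values of that integer give $|\langle\boldsymbol\xi_t,\rho_t\rangle|<4$. This event therefore has probability at most $800/H=1/(2T)$. By a union bound and (9), on at least half of the test inputs,

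$$|u_T|\ge\tfrac9{10}\,4^T\theta>1.$$

The error probability is then at least $1/4$, a contradiction.

So some block has $\|\rho_t\|_\infty\le1/100$. In that block, each $\alpha=\alpha_{t,i}$ satisfies

$$|\alpha(1-\alpha)|\le|\alpha\beta_{t,i}|+|\alpha|\,|\alpha+\beta_{t,i}-1|\le\frac{1+|\alpha|}{100}.$$

This forces $\alpha$ to lie within $1/10$ of $\{0,1\}$. After rounding, each clause sum is an integer within $0.31$ of $1$, so it equals $1$.

We can round every block and check the resulting assignments. This finds a solution with probability at least $1/2$ on all sufficiently large satisfiable instances, and never accepts an unsatisfiable one. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
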